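# A short convergence proof for second-order random directions stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prashanth, Bhatnagar, Fu and Marcus introduced 2RDSA, a stochastic Newton method that uses three noisy function values per step. Their main theorem is the asymptotic normality of its iterates, which rests on the almost sure convergence of the iterates and of the Hessian estimate. We give a short, self-contained proof of all three statements by reducing each to one elementary lemma on real sequences. No limit theorem for stochastic approximation is quoted, the two perturbation laws are treated together, and two of the original assumptions are dropped. The printed theorem needs corrections to its constants and hypotheses. We prove the corrected theorem and give counterexamples to the uncorrected one.

## 1 Introduction

In simulation optimization, one has to solve

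$$\text{find } x^*=\arg\min_{x\in\mathbb R^N}f(x)$$

using only noisy values of $f$. Spall's 2SPSA [2] does this with a Newton iteration that estimates the gradient and the Hessian from four measurements. The 2RDSA algorithm of Prashanth, Bhatnagar, Fu and Marcus [1] needs three. Its analysis consists of a bias bound for the Hessian estimate, two strong convergence theorems and an asymptotic normality theorem [1, Lemma 4 and Theorems 5–7]. Convergence of the parameter is referred to the proof of [2, Theorem 1a], and normality to Fabian's theorem [3].

Among later results, Zhu [4] simplifies the bias computation for Gaussian perturbations through Stein's identity, and proves the limit theorems assuming bounded iterates and a sign condition. Pachal et al. [5] study a projected algorithm with estimates of higher order. For unbiased gradients, Leluc and Portier [6] and Godichon-Baggioni and Werge [7] prove normality of preconditioned schemes by separating a martingale term from a negligible remainder. Renlund [8] gives a detailed one-dimensional adaptation of Fabian's proof, which is the argument closest to our normality proof.

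This note makes three contributions.

**A shorter proof.** All three limits follow from a version of Chung's lemma [9], proved below in a few lines. The other tools are textbook ones, chiefly Fatou's lemma, the convergence of $L^2$-bounded martingales and Lévy's continuity theorem. Table 1 shows what is replaced.

| Step | Earlier argument | This note |
|---|---|---|
| Hessian bias | Entrywise computation for each perturbation law [1] | One orthogonal expansion |
| Strong convergence | Spall's argument, with two coordinatewise conditions [1, 2] | Fatou's lemma and one induction |
| Gaussian limit | Martingale central limit theorem [6, 7], or auxiliary recursions [8] | Direct comparison with the limit law |
| Linearization error | Localization [6], or Egorov's theorem and modified processes [8] | One pathwise majorant |

*Table 1: The steps of the proof.*

**Weaker conditions.** We do not use conditions (C6) and (C8) of [1], and we do not assume bounded iterates in their place. Three continuous derivatives suffice, with no global bound on them.

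**A corrected statement.** The theorem cannot be proved exactly as printed in the arXiv version of [1]. Apart from misprints and incorrect constants, its proof overlooks that the Newton matrix depends on the same measurements as the gradient estimate. Sections 2.2 and 2.3 list the changes, and the appendix gives counterexamples.

Several of our ideas are borrowed. Combining recurrence with local attraction is the principle of Kushner and Clark [10], and subtracting averaged noise is a standard device (see [11]). Comparison with a linear recursion, and the contraction of characteristic functions after division by $\|t\|$, come from Fabian's argument as presented in [8]. Pathwise estimates of the remainder also appear in [7].

Section 2 contains the algorithm and all proofs of convergence, and Section 3 concludes.

## 2 Second-order random directions SA (2RDSA)

Starting from $x_1$ and $\overline H_0=I$, the algorithm is

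$$x_{n+1}=x_n-a_nP_n\widehat\nabla f(x_n),\qquad \overline H_n=\frac n{n+1}\overline H_{n-1}+\frac1{n+1}\widehat H_n. \tag{1}$$

The *gain* is $P_n=U_n^{-1}$, where $U_n=\Upsilon_n(\overline H_n)$ and $\Upsilon_n$ maps symmetric matrices to symmetric positive definite ones. We also allow the lagged choice $U_n=\Upsilon_n(\overline H_{n-1})$.

### 2.1 Gradient and Hessian estimates

The perturbations $d_n$ are copies of a vector $d$ whose coordinates are i.i.d., bounded and centered. Their second moment is $v$ and their fourth moment is $\tau>v^2$. The two laws considered in [1] are:

- uniform on $[-\eta,\eta]$, with $v=\eta^2/3$ and $\tau=\eta^4/5$;
- asymmetric Bernoulli on $\{-1,1+\epsilon\}$, with $v=1+\epsilon$ and $\tau=(1+\epsilon)(1+\epsilon+\epsilon^2)$.

From the measurements $y_n=f(x_n)+\xi_n$ and $y_n^\pm=f(x_n\pm\delta_nd_n)+\xi_n^\pm$, one forms

$$\widehat\nabla f(x_n)=d_n\frac{y_n^+-y_n^-}{2v\delta_n},\qquad \widehat H_n=M(d_n)\frac{y_n^++y_n^--2y_n}{\delta_n^2},$$

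where

$$M(d)_{ii}=\frac{(d^i)^2-v}{\tau-v^2},\qquad M(d)_{ij}=\frac{d^id^j}{2v^2}\quad(i\ne j).$$

For the two laws above, these are the estimates of [1]. The noise enters only through

$$\xi_n'=\xi_n^+-\xi_n^-,\qquad \xi_n''=\xi_n^++\xi_n^--2\xi_n.$$

### 2.2 Main results

Let $\mathcal F_n$ be generated by all the randomness preceding iteration $n$. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, $e_n=x_n-x^*$ and $H=\nabla^2f(x^*)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We keep the labels of [1], omitting (C6) and (C8).

**(C1)** $f$ is three times continuously differentiable.

**(C2)** Almost surely, there is $\rho>0$ such that $(x-x^*)^{\mathsf T}P_n\nabla f(x)\ge\rho\|x-x^*\|^2$ for all $n$ and $x$.

**(C3)** $\mathbb E[\xi_n'\mid\mathcal F_n,d_n]=\mathbb E[\xi_n''\mid\mathcal F_n,d_n]=0$.

**(C4)** $d_n$ is independent of $\mathcal F_n$.

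**(C5)** The positive numbers $a_n,\delta_n$ tend to zero, $\sum a_n=\infty$ and $\sum(a_n/\delta_n)^2<\infty$.

**(C7)** $\delta_n^2P_n\to0$ a.s. and $\sup_n\mathbb E\|P_n\|^2<\infty$.

**(C9)** $\sup_n\mathbb E\big[(\xi_n')^2+(\xi_n'')^2+|f(x_n)|\big]<\infty$, and $\sup_n\mathbb E_n\|d_n\xi_n'\|^2<\infty$ a.s.

**(C10)** $\sum n^{-2}\delta_n^{-4}<\infty$.

**(G)** One of the following holds:

- (a) $P_n$ is $\mathcal F_n$-measurable for every $n$.
- (b) $U_n=\Upsilon_n(\overline H_n)$, the maps $\Upsilon_n$ have a common Lipschitz constant, and $\sup_n\mathbb E_n(\xi_n'')^2<\infty$ a.s.

These conditions follow from those printed in [1], with the following exceptions.

- The right side of (C2) is printed as $\rho\|x_n-x\|$, which at $x=x^*$ would force $x_n=x^*$. The square is needed because the left side is $O(\|x-x^*\|^2)$ near $x^*$.
- (C3) states the centering that the proofs in [1] use, including assumption (A2) there.
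- The second part of (C9) adds nothing to the main theorem, since it follows from the variance condition (9) below.
- (C10) is printed with $\delta_n^{-2}$. The fourth power, which also appears in [4], restricts $\delta_n=\delta_0n^{-\gamma}$ to $\gamma<1/4$. Example 2 shows that the printed theorem fails for every $\gamma\in(1/4,1/2)$.
- (G) is absent from [1], whose proof in effect treats the gain as in (a). Without some such condition the iterates can converge to the wrong point (Example 3).

Case (a) covers the lagged algorithm with arbitrary $\Upsilon_n$. Case (b) covers the unlagged algorithm with eigenvalue corrections of the kind suggested in [1]. For instance, $A\mapsto A_++\delta_nI$ is $1$-Lipschitz in $\|\cdot\|_F$, where $A_+$ is the projection of $A$ onto the positive semidefinite cone. A conditional variance bound as in (b) is also assumed in [4]. We do not claim that (G) is the weakest possible repair.

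**Lemma 1 (Bias in the gradient and Hessian estimates).** *Assume (C1), and define $b(x)\in\mathbb R^N$ by*

$$b_l(x)=\frac{\tau}{6v}\nabla^3_{lll}f(x)+\frac v2\sum_{i\ne l}\nabla^3_{iil}f(x).$$

*As $\delta\to0$, uniformly for $x$ in bounded sets,*

$$\mathbb E\Big[d\,\frac{f(x+\delta d)-f(x-\delta d)}{2v\delta}\Big]=\nabla f(x)+\delta^2b(x)+o(\delta^2),$$

$$\mathbb E\Big[M(d)\frac{f(x+\delta d)+f(x-\delta d)-2f(x)}{\delta^2}\Big]=\nabla^2f(x)+O(\delta).$$

*The last error is $O(\delta^2)$ if $f$ has locally bounded fourth derivatives.*

*Proof.* Taylor's formula gives

$$\begin{aligned}\frac{f(x+\delta d)-f(x-\delta d)}{2\delta}&=d^{\mathsf T}\nabla f(x)+\frac{\delta^2}6\nabla^3f(x)[d,d,d]+o(\delta^2),\\ \frac{f(x+\delta d)+f(x-\delta d)-2f(x)}{\delta^2}&=d^{\mathsf T}\nabla^2f(x)\,d+O(\delta),\end{aligned} \tag{2}$$

with $O(\delta^2)$ in the second line under the extra smoothness. Multiply the first line by $d/v$ and take expectations. A monomial containing some coordinate exactly once has mean zero, so the first claim follows.

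For symmetric $A$, write

$$d^{\mathsf T}Ad=v\operatorname{tr}A+\sum_iA_{ii}\big((d^i)^2-v\big)+\sum_{i<j}2A_{ij}\,d^id^j.$$

The variables $1$, $(d^i)^2-v$ and $d^id^j$ ($i<j$) are orthogonal in $L^2$, with squared norms $1$, $\tau-v^2$ and $v^2$. Reading off the coefficients gives

$$\mathbb E\big[M(d)\,d^{\mathsf T}Ad\big]=A, \tag{3}$$

which proves the second claim. ∎

**Lemma 2 (Averaging).** *Let $c_n>0$, $c_n\to0$ and $\sum c_n=\infty$, and let $\sum w_n$ converge. If real numbers $t_n$ satisfy*

$$t_{n+1}\le(1-c_n)t_n+o(c_n)+w_n$$

*for large $n$, then $\limsup t_n\le0$. If they satisfy it with equality, then $t_n\to0$.*

*Proof.* The tails $\sum_{j\ge n}w_j$ tend to zero, so $t_n'=t_n+\sum_{j\ge n}w_j$ satisfies $t_{n+1}'\le(1-c_n)t_n'+o(c_n)$. For each $\theta>0$, we eventually have $t_{n+1}'-\theta\le(1-c_n)(t_n'-\theta)$. Since $\sum c_n=\infty$, this gives $\limsup t_n'\le\theta$. In the case of equality, apply the result to $-t_n$ as well. ∎

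By (C3), (C4) and Lemma 1,

$$\widehat\nabla f(x_n)=\nabla f(x_n)+\delta_n^2B_n+m_n,\qquad \mathbb E_nm_n=0, \tag{4}$$

where $B_n$ is $\mathcal F_n$-measurable and tends to $b(x^*)$ whenever $x_n\to x^*$.

Put $s_n=\mathbb E_n\|d_n\xi_n'\|^2$ in case (a), and $s_n=\mathbb E_n\|d_n\xi_n'\|^2+\mathbb E_n(\xi_n'')^2$ in case (b). In both cases $\sup_ns_n<\infty$ a.s. For a positive integer $R$, let $\chi_n$ be the indicator of the $\mathcal F_n$-measurable event $\{\|e_n\|^2\le R,\ s_n\le R\}$. By (2), there is a constant $C=C(R)$ such that, on this event,

$$\|B_n\|\le C,\qquad \mathbb E_n\|m_n\|^2\le\mathbb E_n\|\widehat\nabla f(x_n)\|^2\le C\delta_n^{-2}, \tag{5}$$

and in case (b) also $\mathbb E_n\|\widehat H_n\|_F^2\le C\delta_n^{-4}$.

**Lemma 3 (Dependence of the gain on the current sample).** *Under the assumptions above, $P_n=(I+\Theta_n)Q_n$, where $Q_n$ is $\mathcal F_n$-measurable, $\sup_n\mathbb E\|Q_n\|^2<\infty$, and $\sum\chi_n\|\Theta_n\|^2<\infty$ a.s. for every $R$.*

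*Proof.* In case (a), take $Q_n=P_n$ and $\Theta_n=0$.

In case (b), take $Q_n=(\mathbb E_nU_n)^{-1}$ and $D_n=U_n-\mathbb E_nU_n$. Concavity of the least eigenvalue and Jensen's inequality give

$$\|Q_n\|\le1/\mathbb E_n\lambda_{\min}(U_n)\le\mathbb E_n\|P_n\|,$$

so the moment bound follows from (C7).

Let $L$ be the Lipschitz constant for $\|\cdot\|_F$. Then $U_n$ is within $L\|\widehat H_n\|_F/n$ of the $\mathcal F_n$-measurable matrix $\Upsilon_n\big(\frac n{n+1}\overline H_{n-1}\big)$. A conditional mean minimizes the mean square error, so $\chi_n\mathbb E_n\|D_n\|_F^2\le CL^2n^{-2}\delta_n^{-4}$. By (C10), $\sum\chi_n\|Q_nD_n\|^2$ has finite expectation. Finally, $P_n=(I+Q_nD_n)^{-1}Q_n$, and $\Theta_n=(I+Q_nD_n)^{-1}-I$ has norm at most $2\|Q_nD_n\|$ whenever $\|Q_nD_n\|\le1/2$. ∎

**Theorem 4 (Strong convergence of the parameter).** *Under the assumptions above, $H$ is positive definite and $x_n\to x^*$ a.s. In case (a), (C10) is not needed.*

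*Proof.* Fix one realization $(P,\rho)$ of $(P_1,\rho)$ for which (C2) holds. Integrating the derivative of $f$ along the path $t\mapsto x^*+\exp(-tP)e$ gives

$$f(x^*+e)-f(x^*)\ge\rho\int_0^\infty\|\exp(-tP)e\|^2\,dt=\frac\rho2\,e^{\mathsf T}P^{-1}e\qquad(e\in\mathbb R^N).$$

Hence $H$ is positive definite, and $\sup_n\mathbb E\|e_n\|^2<\infty$ by (C9). Fatou's lemma yields

$$\liminf\|e_n\|^2<\infty\quad\text{a.s.} \tag{6}$$

Next, (1), (4) and (C2) give

$$\|e_{n+1}\|^2\le(1-2\rho a_n)\|e_n\|^2+w_n, \tag{7}$$

where

$$w_n=-2a_n\delta_n^2e_n^{\mathsf T}P_nB_n-2a_ne_n^{\mathsf T}Q_nm_n-2a_ne_n^{\mathsf T}\Theta_nQ_nm_n+a_n^2\big\|(I+\Theta_n)Q_n\widehat\nabla f(x_n)\big\|^2.$$

By (5), (C5) and Lemma 3,

$$\mathbb E\sum_n\chi_na_n^2\|Q_n\|^2\big(\|m_n\|^2+\|\widehat\nabla f(x_n)\|^2\big)<\infty.$$

Consider the four terms of $\chi_nw_n$. The first is $o(a_n)$ by (C7). The second is the increment of an $L^2$-bounded martingale. The third is absolutely summable by Cauchy–Schwarz and Lemma 3. The fourth is summable because $\chi_n\Theta_n\to0$. By Lemma 2, the sequence

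$$z_1=0,\qquad z_{n+1}=(1-2\rho a_n)z_n+\chi_nw_n$$

tends to zero a.s., simultaneously for all integers $R$.

Now fix a sample path outside the exceptional null set. By (6), we can choose $R>\max(\sup_ns_n,\ 1+\liminf\|e_n\|^2)$. Then choose $k$ with $\|e_k\|^2\le R-1$, so large that $|z_n|\le1/2$ and $2\rho a_n\le1$ for all $n\ge k$. We claim that

$$\|e_n\|^2-z_n\le\Big(R-\frac12\Big)\prod_{j=k}^{n-1}(1-2\rho a_j)\qquad(n\ge k). \tag{8}$$

This holds for $n=k$. If it holds for $n$, then $\|e_n\|^2\le R$, so $\chi_n=1$, and subtracting the recursion for $z_n$ from (7) gives it for $n+1$. The product tends to zero, and therefore $e_n\to0$. ∎

**Theorem 5 (Strong convergence of the Hessian).** *Under the assumptions above, $\overline H_n\to H$ a.s.*

*Proof.* By (2) and Theorem 4, $\widehat H_n=H+o(1)+X_n$ a.s., where

$$X_n=M(d_n)\big(d_n^{\mathsf T}Hd_n+\xi_n''/\delta_n^2\big)-H.$$

By (3), (C3) and (C4), the $X_n$ are martingale differences. Their second moments are $O(\delta_n^{-4})$ by (C9), so $\sum X_n/(n+1)$ converges a.s. by (C10). Apply Lemma 2 to each entry of $\overline H_n-H$, with $c_n=1/(n+1)$. ∎

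The main theorem uses two further assumptions from [1].

**(C11)** $\sup_n\mathbb E|\xi_n'|^{2+\zeta}<\infty$ for some $\zeta>0$, which we may take to be at most $1$.

**(C12)** $\|U_n-\overline H_n\|\to0$ a.s.

It also needs a limiting noise variance:

$$\mathbb E_n\big[d_nd_n^{\mathsf T}(\xi_n')^2\big]\to v\sigma^2I\quad\text{a.s.} \tag{9}$$

When $d_n$ is independent of $(\mathcal F_n,\xi_n')$, this says that $\mathbb E_n(\xi_n')^2\to\sigma^2$ a.s. The expectation is printed without conditioning in [1], and Example 1 shows that the conditioning is necessary.

**Theorem 6 (Asymptotic normality).** *Assume in addition (C11), (C12) and (9). Let $a_n=a_0n^{-\alpha}$ and $\delta_n=\delta_0n^{-\gamma}$, with $\alpha\in(0,1]$ and $\gamma\ge\alpha/6$. Put $\beta=\alpha-2\gamma$, let $\beta^+$ equal $\beta$ if $\alpha=1$ and $0$ otherwise, and suppose that $2a_0>\beta^+$. Then*

$$n^{\beta/2}(x_n-x^*)\xrightarrow{\ \mathrm{dist}\ }\mathcal N(\mu,\Omega),$$

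*where*

$$\mu=-\mathbf 1_{\{\gamma=\alpha/6\}}\frac{2a_0\delta_0^2}{2a_0-\beta^+}H^{-1}b(x^*),\qquad \Omega=\frac{a_0^2\sigma^2}{4v\delta_0^2(2a_0-\beta^+)}H^{-2}. \tag{10}$$

The condition $\gamma\ge\alpha/6$ is weaker than the condition $\gamma\ge1/6$ of [1]. The condition $2a_0>\beta^+$ is implicit there, since the covariance formula requires it.

*Proof.* **Step 1: rescaling.** By Theorem 5 and (C12), $P_n\to H^{-1}$ a.s. The sequences $e_n$ and $s_n$ are a.s. bounded, so Lemma 3 gives $\sum\|\Theta_n\|^2<\infty$, and hence $Q_n\to H^{-1}$. The indicator $J_n$ of $\{\|e_n\|\le1,\ \|Q_n-H^{-1}\|\le1\}$ therefore equals $1$ for all large $n$, a.s.

Put $\lambda=a_0-\beta^+/2$ and

$$c_n=\lambda n^{-\alpha},\qquad u_n=n^{\beta/2}e_n-\mu,\qquad W_n=-\frac{a_0(1+1/n)^{\beta/2}}{\delta_0\sqrt\lambda}\,J_nQ_n\delta_nm_n.$$

Substitute (4) in the recursion for $e_n$, multiply by $(n+1)^{\beta/2}$, and use

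$$P_n\nabla f(x_n)=e_n+o(\|e_n\|),\qquad (1+1/n)^{\beta/2}=1+\big(\beta^+/2+o(1)\big)n^{-\alpha},$$

$$-a_0n^{\beta/2}\delta_n^2P_nB_n=-a_0\delta_0^2\,n^{\alpha/2-3\gamma}P_nB_n\to\lambda\mu.$$

Almost surely, for large $n$, the result is

$$u_{n+1}=(1-c_n)u_n+\sqrt{c_n}\,(I+\Theta_n)W_n+o(c_n)(1+\|u_n\|). \tag{11}$$

When $J_n=1$, we have $\delta_nm_n=d_n\xi_n'/(2v)+O(\delta_n)$, with a deterministic constant. Thus (C11) and (9) give

$$\mathbb E_nW_n=0,\qquad \sup_n\mathbb E\|W_n\|^{2+\zeta}<\infty,\qquad \mathbb E_n[W_nW_n^{\mathsf T}]\to2\Omega\quad\text{a.s.} \tag{12}$$

The last limit also holds in $L^1$, because the sequence is bounded in $L^{1+\zeta/2}$.

**Step 2: the linear recursion.** Choose $n_0$ with $c_{n_0}<1$, and let

$$Z_{n_0}=0,\qquad Z_{n+1}=(1-c_n)Z_n+\sqrt{c_n}\,W_n.$$

Since $\mathbb E\|Z_{n+1}\|^2\le(1-c_n)\mathbb E\|Z_n\|^2+c_n\mathbb E\|W_n\|^2$, the sequence $Z_n$ is bounded in $L^2$.

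Let $\varphi_n$ be the characteristic function of $Z_n$, let $\psi(t)=\exp(-t^{\mathsf T}\Omega t/2)$, and fix $T>0$. Uniformly for $\|t\|\le T$,

$$\begin{aligned}\varphi_{n+1}(t)&=\varphi_n\big((1-c_n)t\big)\,(1-c_nt^{\mathsf T}\Omega t)+o(c_n)\|t\|,\\ \psi(t)&=\psi\big((1-c_n)t\big)\,(1-c_nt^{\mathsf T}\Omega t)+o(c_n)\|t\|.\end{aligned}$$

The first line follows by conditioning on $\mathcal F_n$, using (12) and $|e^{is}-1-is+s^2/2|\le|s|^{2+\zeta}$. The second follows by expanding the exponential.

The numbers

$$\Delta_n=\sup_{0<\|t\|\le T}\frac{|\varphi_n(t)-\psi(t)|}{\|t\|}$$

are finite, since both laws have a first moment. For large $n$ we have $|1-c_nt^{\mathsf T}\Omega t|\le1$ on this ball, so subtraction gives $\Delta_{n+1}\le(1-c_n)\Delta_n+o(c_n)$. By Lemma 2, $\Delta_n\to0$. As $T$ is arbitrary, $Z_n\to\mathcal N(0,\Omega)$ in distribution.

**Step 3: the remainder.** Put $r_n=\|u_n-Z_n\|$ and $Y_n=1+\|Z_n\|+\|W_n\|^2$, and define

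$$S_{n_0}=0,\qquad S_{n+1}=(1-c_n/2)S_n+c_nY_n.$$

By induction, $\mathbb ES_n\le C_1:=2\sup_j\mathbb EY_j<\infty$.

Fix $\theta\in(0,1/2]$. We have $\|u_n\|\le r_n+\|Z_n\|$ and $\sqrt{c_n}\|\Theta_n\|\|W_n\|\le\theta c_n\|W_n\|^2+\|\Theta_n\|^2/\theta$. Hence (11) shows that, almost surely, for large $n$,

$$r_{n+1}\le(1-c_n/2)r_n+\theta c_nY_n+\|\Theta_n\|^2/\theta.$$

Lemma 2, applied to $r_n-\theta S_n$, gives $\limsup(r_n-\theta S_n)\le0$ a.s. For every $\kappa>0$, Markov's inequality now yields

$$\limsup\mathbb P(r_n>2\kappa)\le\limsup\mathbb P(\theta S_n>\kappa)\le\theta C_1/\kappa.$$

Letting $\theta\downarrow0$ shows that $r_n\to0$ in probability. So $u_n$ has the same limit law as $Z_n$. ∎

### 2.3 (Asymptotic) convergence rates

The best rate in Theorem 6 is $n^{-1/3}$, attained at $\alpha=1$ and $\gamma=1/6$. The asymptotic mean square error (AMSE) is $\|\mu\|^2+\operatorname{tr}\Omega$.

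**Comparison with the printed constants.** In [1], the covariance has $4\rho^2$ where (10) has $v$, and the mean has

$$\frac{\tau}{6v^2}\Big(\nabla^3_{lll}f(x^*)+3\sum_{i\ne l}\nabla^3_{iil}f(x^*)\Big)$$

in place of $b_l(x^*)$. Scaling provides a check. For uniform perturbations, replacing $(\eta,\delta_0)$ by $(2\eta,\delta_0/2)$ leaves both estimates unchanged. It also leaves (10) unchanged, but it divides the printed mean by four. Substituting the Gaussian moments $v=1$ and $\tau=3$ in (10) recovers Zhu's formula [4, Theorem 3].

**Comparison with 2SPSA.** With symmetric $\pm1$ perturbations, the limit law of 2SPSA is given by (10) with $v=\tau=1$ (see [2] and [4, Section 3.5]). For asymmetric Bernoulli perturbations, $v,\tau\to1$ as $\epsilon\to0$. On a fixed problem with $\sigma>0$, the ratio of the two AMSEs therefore tends to $1$ at equal numbers of iterations, and to $(3/4)^\beta$ at equal numbers of measurements. Thus the saving in measurements claimed in [1] holds for sufficiently small $\epsilon$.

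## 3 Conclusions

The asymptotic theory of 2RDSA follows from four applications of one averaging lemma. They control the accumulated error in the squared distance, the Hessian average, a distance between characteristic functions, and the linearization error. The dependence of the gain on the current sample enters only through the square-summable sequence $\Theta_n$. Any other gain that satisfies (C2), (C7) and the conclusion of Lemma 3, and converges to $H^{-1}$, therefore has the same limit law.

## Appendix: Counterexamples to the printed statement

This appendix is not used in the proofs above. Each example satisfies (C1)–(C12) of [1], with only the misprint in (C2) repaired.

Take $N=1$, $f(x)=x^2/2$, $x_1=0$, $a_n=1/n$ and $\delta_n=n^{-\gamma}$. Use Bernoulli perturbations with $\epsilon=1$, so that $d_n\in\{-1,2\}$, $v=2$ and $M(d)=d/2$. Let $\omega_n$ be independent fair signs, independent of the perturbations. We specify $\xi_n'$ and $\xi_n''$, and set $\xi_n^\pm=\pm\xi_n'/2$ and $\xi_n=-\xi_n''/2$. Then

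$$x_{n+1}=x_n-a_nP_n\Big(\frac{d_n^2}2x_n+\frac{d_n\xi_n'}{4\delta_n}\Big),\qquad \widehat H_n=\frac{d_n^3}2+\frac{d_n\xi_n''}{2\delta_n^2},\qquad \mathbb E\frac{d_n^3}2=1.$$

In each example, $P_n\in[1/2,3/2]$ and $\xi_n'$ is bounded. So (C2) and (C7) hold, and (C8) is trivial in dimension one. Condition (C6) holds because $|x_{n+1}-x_n|=o(1)(1+|x_n|)$, which rules out infinitely many sign changes while $x_n$ stays away from zero.

For constants $p>0$ and $\bar x$ given below, $\tilde x_n=x_n-\bar x$ satisfies

$$\tilde x_{n+1}=(1-pa_n)\tilde x_n+a_n\nu_n,\qquad \mathbb E_n\nu_n=0,\qquad |\nu_n|\le C(|\tilde x_n|+1/\delta_n).$$

For even $q$, the binomial formula and $(a_n/\delta_n)^2=o(a_n)$ give $\mathbb E\tilde x_{n+1}^q\le(1-pa_n/2)\mathbb E\tilde x_n^q+o(a_n)$ for large $n$. By Lemma 2, $x_n\to\bar x$ in every $L^q$. This verifies all the moment conditions on $f$.

**Example 1 (Unconditional variance).** Let $\gamma=1/6$, $\Upsilon\equiv1$, $\xi_n''=0$ and $\xi_n'=V\omega_n$, where $V\in\{0,1\}$ is an independent fair coin tossed at the start. Then $p=1$, $\bar x=0$, $\overline H_n\to1$ and $\mathbb E(\xi_n')^2=1/2$. On $\{V=0\}$ every $x_n$ is zero, so there is no nondegenerate Gaussian limit.

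**Example 2 (The exponent in (C10)).** Let $\gamma\in(1/4,1/2)$, and choose $\theta,\zeta>0$ with $(1+\theta)(1+\zeta)\le2\gamma(2+\zeta)$. Let $V_n$ be independent Bernoulli variables with means $\pi_n=n^{-1-\theta}$, independent of all other variables. Take

$$\Upsilon\equiv2,\qquad \xi_n'=\omega_n,\qquad \xi_n''=2\delta_n^2(1-V_n/\pi_n)/d_n.$$

The noise is conditionally centered and bounded in $L^{2+\zeta}$, and $p=1/2$, $\bar x=0$. Almost surely $V_n=0$ eventually, so $\overline H_n\to2$. Thus (C12) holds, although $H=1$.

The iterates are those obtained with $P_n=H^{-1}$ and $a_0=1/2$. For this constant gain, the proofs of Theorems 4 and 6 do not need (C10), and they give the limiting variance $1/(32(1-\beta))$. Taking instead $\Upsilon\equiv1$ and $\xi_n''=0$ gives $1/(8(2-\beta))$. These values differ because $\beta<1/2$. Yet $f$, $\sigma$, the step sizes and the admissible constant $\rho=1/2$ are the same, so the printed theorem assigns both examples the same variance.

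**Example 3 (An irregular projection).** Let $\gamma=1/6$, $\xi_n'=2\omega_n$ and $\xi_n''=t_n\omega_n$, with constants $t_n\in(0,1)$. Each $\overline H_n$ takes finitely many values. Choose the $t_n$ successively, avoiding finitely many values each time, so that the value of $\overline H_n$ determines both $n$ and $d_n\omega_n$. There is then a single Borel map $\Upsilon$ with

$$P_n=1/\Upsilon(\overline H_n)=1+\delta_nd_n\omega_n/4.$$

Both $\overline H_n$ and $\Upsilon(\overline H_n)$ tend to $1$ a.s., so (C12) holds. The corrected (C10) and (9) hold too. However, $\mathbb E_n[P_n\widehat\nabla f(x_n)]=x_n+1/4$. Hence $p=1$, $\bar x=-1/4$, and $x_n\to-1/4\ne x^*$ in probability.
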